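# PIC-Quant: Exactly Unbiased Activation Quantization and the Critical Bit Width of Pipeline Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training over slow networks relies on quantizing the activations that pass between stages. The quantization error goes through nonlinear layers and biases the gradient, so existing guarantees either store earlier activations or assume that the bias is harmless. We propose PIC-Quant (**P**hase-**I**nvariant **C**omplex **Quant**ization), which removes the bias exactly. It uses fixed-length messages, one forward and one backward pass, and no cache. It applies to analytic networks of any depth, including GELU and SiLU transformers with bounded weights, and it attains the $O(1/\sqrt T)$ rate of SGD with a bit width independent of $T$.

We also determine how many bits are needed. Suppose that the activations of a two-stage pipeline have dimension $d$ and norm at most $R$, and that the second stage is analytic up to imaginary distance $\rho$. The critical number of bits per coordinate is

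$$b^\star=\tfrac12\log_2\left(1+R^2/\rho^2\right).$$

With $B$-bit cache-free messages, the optimal constant in the strongly convex $1/T$ rate is $2^{(b^\star d-B)_++O(\log d)}$. One bit per coordinate below $b^\star$, even the $O(1/\sqrt T)$ rate cannot hold uniformly in $d$. Without analyticity, no constant bit width gives any polynomial rate uniformly in $d$.

## 1 Introduction

Decentralized training splits a large model across machines connected by ordinary network links. Under pipeline parallelism, each sample sends an activation vector forward and a gradient vector backward across every link. Quantizing the backward vector is benign, because backpropagation is linear in it. The forward vector enters a nonlinear map, so even zero-mean quantization noise biases the gradient.

AQ-SGD [2] controls this bias by storing an activation for every training sample. He et al. [1] showed experimentally that such a cache can be avoided: their TAH-Quant sends fixed-size buffers of 3–4-bit values and tracks uncompressed training. Their $O(1/\sqrt T)$ theorem, however, assumes that the resulting gradient has bounded relative error, both for each sample and in expectation [1, Assumption 4.4]. In particular, it assumes that the bias vanishes at stationary points. This is checked numerically and is not derived from the quantizer.

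In this paper, we ask *when a fixed-length, cache-free activation quantizer can provably match the rate of SGD, and how many bits it needs.* Our contributions are as follows.

**Contribution 1.** We construct a finite-bit quantizer $Q$ with $\mathbb E\,H(Q(a))=H(a)$ for every $H$ that is bounded and holomorphic on a prescribed neighborhood of $a$. It has three components: (i) a rotated direction code; (ii) an imaginary correction that makes the error invariant under multiplication by $e^{i\theta}$; and (iii) a phase-dithered code for four scalars. The last two cost only $O(\log d)$ bits per vector.

**Contribution 2.** We prove that backpropagation through this quantizer is exactly unbiased for analytic pipelines of any depth. The rates of SGD follow, with no assumption on the compressed gradient.

**Contribution 3.** We prove a matching lower bound for two stages, valid for every fixed-length cache-free encoder and every optimizer. It identifies $b^\star$ exactly. We also show that smoothness short of analyticity is insufficient, so the assumption in [1] cannot be derived from smoothness alone.

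## 2 Preliminary and Related Work

**Activation compression in pipelines.** The closest guarantee without a per-sample cache is Clapping [3], which stores the current batch and reuses samples under error feedback. It achieves $O(T^{-1/3})$ when all messages are compressed. It achieves $O(T^{-1/2})$ when each fresh sample is first sent uncompressed. For analytic networks, we obtain $O(T^{-1/2})$ with every message compressed and every sample used once.

**Bias from nonlinear layers.** Wei et al. [4] show that unbiased compression of stored activations preserves unbiased gradients for linear operators, but generally not for nonlinear ones. Stochastic rounding is exact in expectation under a condition that preactivations keep their signs [5]. Multilevel Monte Carlo has been used to debias gradient compression in data parallelism [6].

**Ingredients of the quantizer.** Random rotation with rescaling is taken from DRIVE and EDEN [7, 8], and subtractive dithering is classical [9]. Stefanski [10] used imaginary Gaussian noise to cancel real Gaussian noise inside entire functions. Our correction builds on that idea, with bounded noise and a message of optimal fixed length. Laborieux and Zenke [11] use Cauchy's formula to obtain exact gradients in equilibrium propagation.

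**Estimation under communication constraints.** Our lower bounds use the information-contraction method of [12, 13]. Related spectral bounds appear in [14]. The new part is a family of bounded holomorphic losses for which this method meets the upper bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $z\cdot z'=\sum_jz_jz'_j$ without conjugation, and $\mathcal C(s)=\frac12\log_2(1+s^2)$. All widths are at least 5. On $\mathbb C^d$ we also use the norm

$$|z|_*=\max_\theta\|\mathrm{Re}(e^{i\theta}z)\|,\qquad\text{which satisfies}\qquad \|\mathrm{Re}\,z\|,\ \|\mathrm{Im}\,z\|\le|z|_*\le\|z\|.$$

A random vector $\varepsilon\in\mathbb C^d$ is **$\rho$-exact** if $|\varepsilon|_*<\rho$ almost surely and $\mathbb E\,H(\varepsilon)=H(0)$ for every bounded holomorphic map $H$ on $\{|z|_*<\rho\}$. Taking $H(z)=z\cdot z$ shows that a real $\rho$-exact vector is zero. This is why our decoder outputs complex values.

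## 3 Activation Quantization

We define a quantizer $Q_{R,\rho}$ for vectors $a\in\mathbb R^d$ with $\|a\|\le R$. The sender and receiver share randomness, drawn afresh for each use.

### 3.1 Rotated Direction Coding

Define $\vartheta\in(0,\pi/2)$ by $R\tan\vartheta=(1-1/d)\rho$. Fix a smallest set of unit vectors that comes within angle $\vartheta$ of every direction. Let $q$ map a direction to a nearest member of this set.

With a shared Haar-random orthogonal matrix $U$, the sender computes

$$c=Uq\big(U^\top a/\|a\|\big),\qquad \lambda_0=\frac{\|a\|^2}{a\cdot c},\qquad u=\lambda_0c-a,$$

and transmits the index of $c$. If $a=0$, it takes any codeword and $\lambda_0=0$. In all cases $u\perp a$, $\|u\|\le(1-1/d)\rho$, and $0\le\lambda_0\le R+\rho$.

### 3.2 Imaginary Correction

Let $g_1,g_2,g_3$ be a shared, uniformly random orthonormal triple, independent of $U$. The space $\mathrm{span}(g_1,g_2,g_3)\cap\{a,u\}^\perp$ is nonzero. The sender draws $w$ uniformly from the sphere of radius $\|u\|$ in this space and writes $w=\sum_{j=1}^3\lambda_jg_j$. Then

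$$\lambda_0c+i\sum_{j=1}^3\lambda_jg_j=a+(u+iw).$$

The real and imaginary errors are orthogonal and have equal length. Only four scalars remain to be sent.

### 3.3 Phase-Dithered Scalar Coding

Put $h=\rho/(6d)$. The machines share a uniform angle $\theta$ and dithers $\delta_0,\dots,\delta_3$ uniform on the square $[-h/2,h/2]^2\subset\mathbb C$, all independent. The sender transmits the point $n_j\in h(\mathbb Z+i\mathbb Z)$ nearest to $e^{-i\theta}\lambda_j+\delta_j$. The receiver outputs

$$Q_{R,\rho}(a)=\hat\lambda_0c+i\sum_{j=1}^3\hat\lambda_jg_j,\qquad \hat\lambda_j=e^{i\theta}(n_j-\delta_j).$$

We set $Q_{0,\rho}(0)=0$.

### 3.4 Computational Overhead

Complex arithmetic multiplies the cost of a stage by a constant, and the rotation costs $O(d^2)$. The optimal direction code is exponentially large, but the construction works with any code of angular error at most $\vartheta$.

For example, one can round the rotated unit vector to a grid of step $2\sin\vartheta/\sqrt d$ and normalize. The resulting integers have mean absolute value at most $1/\sin\vartheta$. A padded Rice code stores them in $\log_2(1/\sin\vartheta)+3$ bits per coordinate. Thus three extra bits per coordinate give a linear-time direction code.

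### 3.5 PIC-Quant in Pipeline Parallel Training

A pipeline with $K$ stages and parameters $x=(x_1,\dots,x_K)$ computes

$$a_1=\varphi_1(x_1;\xi),\qquad a_k=\varphi_k(a_{k-1},x_k;\xi),\qquad F(x;\xi)=a_K\in\mathbb R,$$

where $a_k\in\mathbb R^{d_k}$ for $k<K$. Algorithm 1 uses an accuracy parameter $\tau\in(0,1]$ and the constants $R_k,I_k,\rho_k,V_k$ of Assumption 4.3. Jacobians are evaluated at the received activations, and transposes are not conjugated.

> **Algorithm 1: one training step with PIC-Quant.**
>
> 1. Draw a fresh sample $\xi$.
>
> *Forward propagation*
>
> 2. Machine 1 sends $z_1=Q_{R_1,\tau\rho_1}(a_1)$.
> 3. For $k=2,\dots,K-1$, machine $k$ computes $p=\varphi_k(z_{k-1},x_k;\xi)$ and sends $z_k=Q_{R_k,\tau\rho_k/2}(\mathrm{Re}\,p)+i\,Q_{I_k,\tau\rho_k/2}(\mathrm{Im}\,p)$.
>
> *Backward propagation*
>
> 4. Put $\hat v_K=1$ and $r_k=(1+\tau/K)^{K-k-1}V_k$. For $k=K-1,\dots,1$, machine $k+1$ views $(\partial_z\varphi_{k+1})^\top\hat v_{k+1}$ as a vector in $\mathbb R^{2d_k}$ and sends it through $\mathrm{Re}\,Q_{r_k,\tau r_k/K}$. The result, viewed in $\mathbb C^{d_k}$, is $\hat v_k$.
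>
> *Parameter updates*
>
> 5. Machine $k$ takes an SGD step with $\hat g_k=\mathrm{Re}\big[(\partial_x\varphi_k)^\top\hat v_k\big]$.

## 4 Theoretical Analysis

We minimize $f(x)=\mathbb E_\xi F(x;\xi)$ over a closed convex set $\mathcal X$. All proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** The function $f$ is $L$-smooth, and $\Delta=f(x^1)-\inf f<\infty$.

**Assumption 4.2 (Stochastic gradient).** We have $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|^2\le\sigma^2$.

**Assumption 4.3 (Analytic stages).** For $k<K$ there are $R_k,\rho_k>0$ and $I_k\ge0$, with $I_1=0$. Put

$$\Omega_k=\{z\in\mathbb C^{d_k}:\ \|\mathrm{Re}\,z\|<R_k+\rho_k,\ \ \|\mathrm{Im}\,z\|<I_k+\rho_k\}.$$

For all $x\in\mathcal X$, all $\xi$ and all $k\ge2$, the maps $\varphi_k$ and $\partial_x\varphi_k$ extend holomorphically in the activation to $\Omega_{k-1}$. On its domain, each stage satisfies

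$$\|\mathrm{Re}\,\varphi_k\|\le R_k,\ \ \|\mathrm{Im}\,\varphi_k\|\le I_k\ \ (k<K),\qquad \|\partial_z\varphi_k\|\le\ell_k\ \ (k\ge2),\qquad\|\partial_x\varphi_k\|\le M_k.$$

We write $V_k=\ell_{k+1}\cdots\ell_K$, $V_K=1$, and $M^2=\sum_kM_k^2V_k^2$.

Here $M$ is the usual chain-rule bound on the gradient. Assumption 4.3 concerns only the network, and it can be verified from the architecture.

**Proposition 4.4.** *Suppose that $\xi$ takes finitely many values, $\mathcal X$ is compact, and each stage is jointly real-analytic in its activation and parameters. Then Assumptions 4.1–4.3 hold with $I_k=(k-1)\rho_k$. They hold on the whole parameter space if each weight is parameterized as a constant times $\tanh$ of a free variable.*

This covers transformers on token sequences of bounded length built from GELU or SiLU, softmax attention, RMSNorm or LayerNorm with a positive stabilizer, and cross-entropy.

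### 4.2 Convergence Guarantees

**Theorem 4.5 (Exact quantizer).** *The quantizer $Q_{R,\rho}$ uses messages of a fixed length of at most*

$$d\,\mathcal C(R/\rho)+O\big(\log(d(1+R/\rho))\big)$$

*bits. For every $\|a\|\le R$, the error $Q_{R,\rho}(a)-a$ is $\rho$-exact.*

**Theorem 4.6 (Exactly unbiased gradient).** *Under Assumption 4.3, for every $x$ and $\xi$, Algorithm 1 satisfies*

$$\mathbb E[\hat g\mid x,\xi]=\nabla F(x;\xi),\qquad \|\hat g-\nabla F(x;\xi)\|\le4\tau M\quad\text{almost surely}.$$

*Apart from the logarithmic terms of Theorem 4.5, its messages have the following sizes.*

| Message | Bits per activation coordinate |
|---|---|
| First forward link | $\mathcal C\big(R_1/(\tau\rho_1)\big)$ |
| Forward link $k\ge2$ | $\mathcal C\big(2R_k/(\tau\rho_k)\big)+\mathcal C\big(2I_k/(\tau\rho_k)\big)$ |
| Each backward link | $2\,\mathcal C(K/\tau)$ |

**Corollary 4.7.** *Let Assumptions 4.1–4.3 hold, and put $\hat\sigma^2=\sigma^2+16\tau^2M^2$.*

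*(a) If $\mathcal X$ is the whole space, the step size $\eta=\min\{1/L,\sqrt{2\Delta/(L\hat\sigma^2T)}\}$ gives*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2\le\frac{2L\Delta}T+2\sqrt{\frac{2L\Delta\hat\sigma^2}T}.$$

*(b) If $f$ is $\mu$-strongly convex on $\mathcal X$ with minimizer $x^\star$, projected steps of size $1/(\mu t)$ give $\mathbb E\|x^T-x^\star\|^2\le100M^2/(\mu^2T)$.*

**Remark.** These results have three consequences. First, there is no error floor, although the bit width does not grow with $T$. Second, the in-expectation condition of [1] holds with zero error, and an additive bound replaces the per-sample condition. Third, one more bit per transmitted real coordinate halves $\tau$, and so divides the bound on the excess variance by four.

### 4.3 The Critical Bit Width

We now take $K=2$ and write $(d,R,\rho)=(d_1,R_1,\rho_1)$. The *label* is the part of $\xi$ on which $\varphi_2$ depends.

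A **$B$-bit cache-free protocol** processes one fresh sample per step.

- Machine 1 sends one of $2^B$ messages. The message may be any measurable function of the current activation, all earlier messages in both directions, and a shared random seed.
- Machine 2 sees the label, has unlimited memory and computation, and may send a reply of any length. After $T$ steps it outputs $\hat x$.

The protocol knows the stage maps but not the data distribution. This model includes tile-wise scales, adaptive bit allocation within a sample, pivot swaps and rotations, combined with any optimizer.

Let $\mathcal P$ be the class of two-stage problems with the following properties:

- The first stage has no parameters, and the second has a single parameter $x\in\mathbb R$.
- Assumptions 4.1–4.3 hold with the given $(d,R,\rho)$, with $x^1=0$, and with $L,M,\Delta\le2$.
- The objective $f$ is $\frac14$-strongly convex on $[-1,1]$ and has a stationary point there.

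Let $\mathcal E(d,B,T)$ be the minimax value of $\mathbb E f'(\hat x)^2$ over this class. Without compression, SGD achieves $O(1/T)$ with an absolute constant.

**Theorem 4.8 (Critical bit width).** *Let $b^\star=\frac12\log_2(1+R^2/\rho^2)$. For all integers $B\ge1$,*

$$\log_2\Big(\sup_{T\ge1}\,T\,\mathcal E(d,B,T)\Big)=(b^\star d-B)_++O(\log d),$$

*where the implied constant depends only on $R/\rho$. If $B$ is at least the message length in Theorem 4.5, the supremum is bounded by an absolute constant.*

The lower bound in Theorem 4.8 uses horizons exponential in $d$. Slightly further below $b^\star$, the loss appears at polynomial horizons and changes the exponent of $T$.

**Theorem 4.9 (Slower rates below the threshold).** *Fix $b>0$ and*

$$\gamma>\gamma(b):=\frac{\ln(1+2\rho^2/R^2)}{-\ln(1-4^{-b})}.$$

*There is $c>0$ such that, for all $d\ge1/c$ and $T\le e^{cd}$,*

$$\mathcal E(d,\lfloor bd\rfloor,T)\ge\frac{c\,T^{-\gamma}}{(d\ln d)^2}.\tag{1}$$

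*Moreover, $\gamma(b)<2\cdot4^{\,b-b^\star}$ whenever $b\le b^\star$.*

**Corollary 4.10 (Smoothness is not enough).** *Let $A_j>0$ satisfy $(A_j/j!)^{1/j}\to\infty$. In the definition of $\mathcal P$, replace Assumption 4.3 by these conditions: $\|a_1\|\le R$; $|\partial_x\varphi_2|\le2$; and, for each $j\ge1$, the $j$-th derivatives of $\varphi_2$ and $\partial_x\varphi_2$ along unit directions in $\mathbb R^d$ are bounded by $A_j$. Then for every $b>0$ and every $\gamma>0$ there is $c>0$ such that (1) holds for all $d\ge1/c$ and $T\le e^{cd}$.*

**Remark.** For guarantees uniform in the width, the threshold for the $1/T$ rate is exactly $b^\star$. The threshold for the $1/\sqrt T$ rate lies in $[b^\star-1,b^\star]$, since $b\le b^\star-1$ gives $\gamma(b)<1/2$.

Analytic functions have derivative bounds of the form $C^jj!$. Corollary 4.10 therefore covers every finite order of smoothness and every non-analytic Gevrey class. On these classes, no constant-rate cache-free quantizer satisfies [1, Assumption 4.4] with a uniform constant, because the theorem of [1] would then contradict (1).

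## 5 Conclusion

For analytic networks, fixed-length activation quantization can be made exactly unbiased without a cache. For two stages, it needs $\frac12\log_2(1+R^2/\rho^2)$ bits per coordinate to keep the strongly convex rate of SGD, and PIC-Quant attains this value.

Our results assume exact local arithmetic and shared randomness, and we report no experiments. The worst-case radius $\rho$ of a given language model may be small, so we do not claim that 3–4 bits suffice for it. The lower bounds do not cover encoders that revisit a sample or pool their budget across samples. We have not shown that the cost of the later links in a deep pipeline is optimal.

## Appendix A. Missing Proofs

### A.1 The quantizer

**Lemma A.1.** *(i) If $|\varepsilon|_*<\rho$ almost surely and $e^{i\theta}\varepsilon$ has the law of $\varepsilon$ for every $\theta$, then $\varepsilon$ is $\rho$-exact.*

*(ii) If $\varepsilon$ is $\rho$-exact, so is $i\varepsilon$. If also $\varepsilon'$ is $\rho'$-exact conditionally on $\varepsilon$, then $\varepsilon+\varepsilon'$ is $(\rho+\rho')$-exact.*

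*Proof.* (i) The map $\zeta\mapsto H(\zeta\varepsilon)$ is holomorphic near the closed unit disc. By invariance and the mean value property,

$$\mathbb EH(\varepsilon)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}H(e^{i\theta}\varepsilon)\,d\theta=H(0).$$

(ii) For the first claim, apply the definition to $H(i\,\cdot)$. For the second, $\mathbb EH(\varepsilon+\varepsilon')=\mathbb EH(\varepsilon)=H(0)$. ∎

**Proof of Theorem 4.5.** *Exactness.* Let $a\ne0$, and let $O$ be an orthogonal map fixing $a$. Replacing $(U,g_j)$ by $(OU,Og_j)$ preserves their law and replaces $(u,w)$ by $(Ou,Ow)$ in law. So the law of $(u,w)$ is invariant under the stabilizer of $a$.

Condition on $\|u\|=r$. The stabilizer is compact and acts transitively on pairs of orthogonal vectors of length $r$ in $a^\perp$. Hence the conditional law is the unique invariant probability measure on these pairs.

Multiplying $u+iw$ by $e^{i\theta}$ maps such pairs to such pairs and commutes with the stabilizer. It therefore preserves the law. Also $|u+iw|_*=\|u\|\le(1-1/d)\rho$. By Lemma A.1(i), $u+iw$ is $(1-\frac1{2d})\rho$-exact. This is also true for $a=0$, where $u=w=0$.

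Now condition on everything in Sections 3.1 and 3.2. For each $\theta$, the numbers $n_j-\delta_j-e^{-i\theta}\lambda_j$ are independent and uniform on the dither square. Hence they are independent of $\theta$, and the vector $(\hat\lambda_j-\lambda_j)_j$ is phase-invariant. The remaining error

$$(\hat\lambda_0-\lambda_0)c+i\sum_{j=1}^3(\hat\lambda_j-\lambda_j)g_j$$

is thus phase-invariant, with norm at most $4h/\sqrt2<\rho/(2d)$. Lemma A.1 shows that the total error is $\rho$-exact.

*Length.* Böröczky and Wintsche [15] prove that $S^{d-1}$ can be covered by caps of any given acute angular radius with multiplicity at most $400\,d\ln d$. A cap of radius $\vartheta$ has at least the area of its flat base, so its normalized measure is at least $\sin^{d-1}\vartheta/(2d)$. The index of $c$ therefore needs at most

$$(d-1)\log_2\frac1{\sin\vartheta}+O(\log d)\le(d-1)\Big(\mathcal C(R/\rho)+\log_2\frac d{d-1}\Big)+O(\log d)$$

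bits. Since $|\lambda_j|\le R+\rho$, each of the eight real coordinates of $n_0,\dots,n_3$ takes at most $2(R+\rho)/h+3$ values. Adding these costs proves the bound. ∎

### A.2 The pipeline

**Proof of Proposition 4.4.** Assumptions 4.1 and 4.2 follow from compactness. Put $R_1=1+\max\|\varphi_1\|$ and

$$R_{k+1}=1+\max\{\|\varphi_{k+1}(a,x_{k+1};\xi)\|:\ \|a\|\le R_k+1,\ x\in\mathcal X,\ \text{all }\xi\}.$$

By analyticity and compactness, there are $\ell\ge1$ and $0<\varrho\le1/\ell$ such that each $\varphi_{k+1}$ and $\partial_x\varphi_{k+1}$ extend to $\{\|\mathrm{Re}\,z\|<R_k+1,\ \|\mathrm{Im}\,z\|<\varrho\}$, with all Jacobians bounded by $\ell$. On this set,

$$\|\varphi_{k+1}(a+iy)-\varphi_{k+1}(a)\|\le\ell\|y\|\le1.$$

Take $\rho_k=\varrho/(K\ell^{K-1-k})$ and $I_k=(k-1)\rho_k$. Then $I_k+\rho_k\le\varrho$ and $\ell(I_k+\rho_k)=I_{k+1}$, which gives Assumption 4.3. The last claim follows because $\tanh$ and its first two derivatives are bounded. ∎

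**Proof of Theorem 4.6.** Fix $x$ and $\xi$. For offsets $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{K-1})$ with $|\varepsilon_k|_*<\rho_k$, define

$$z_1=a_1+\varepsilon_1,\qquad z_k=\varphi_k(z_{k-1})+\varepsilon_k,$$

$$v_K=1,\qquad v_k=(\partial_z\varphi_{k+1})^\top v_{k+1},\qquad G_k(\varepsilon)=(\partial_x\varphi_k)^\top v_k.$$

By induction, $z_k\in\Omega_k$ and $\|v_k\|\le V_k$. So $G=(G_k)_k$ is holomorphic, $\|G\|\le M$, and $G(0)=\nabla F(x;\xi)$.

*Forward errors.* By Theorem 4.5 and Lemma A.1(ii), each forward error $\varepsilon_k$ is $\tau\rho_k$-exact conditionally on the earlier ones. Integrating out $\varepsilon_{K-1},\dots,\varepsilon_1$ in this order gives $\mathbb EG(\varepsilon)=G(0)$. The Schwarz lemma, applied to $\zeta\mapsto G(\zeta\varepsilon/\tau)-G(0)$, gives $\|G(\varepsilon)-G(0)\|\le2\tau M$.

*Backward errors.* Downward induction shows that the vector quantized on link $k$ has norm at most $r_k$, and that

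$$\|\hat v_k-v_k\|\le\ell_{k+1}\|\hat v_{k+1}-v_{k+1}\|+\frac{\tau r_k}K\le\big((1+\tau/K)^{K-k}-1\big)V_k\le2\tau V_k.$$

Each backward error has conditional mean zero, and the recursion is linear. Hence $\mathbb E[\hat g\mid\varepsilon]=\mathrm{Re}\,G(\varepsilon)$ and $\|\hat g-\mathrm{Re}\,G(\varepsilon)\|\le2\tau M$.

Combining the two parts proves both claims about $\hat g$. The message sizes follow from Theorem 4.5. ∎

**Proof of Corollary 4.7.** By Theorem 4.6, $\hat g$ is unbiased with variance at most $\hat\sigma^2$. For $\eta\le1/L$, smoothness gives

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\tfrac\eta2\,\mathbb E\|\nabla f(x^t)\|^2+\tfrac12L\eta^2\hat\sigma^2.$$

Summing over $t$ proves (a).

For (b), we use [16, Lemma 1]: if the gradients are unbiased with second moment at most $G^2$, then projected SGD with steps $1/(\mu t)$ satisfies

$$\mathbb E\|x^T-x^\star\|^2\le\frac{4G^2}{\mu^2T}.\tag{2}$$

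Here we may take $G=5M$. ∎

### A.3 A hard family of analytic losses

From now on we rescale so that $R=1$. Let $\pi$ be the uniform probability measure on $S^{d-1}$. For $m\ge1$, let $Y_1,\dots,Y_N$ be an $L^2(\pi)$-orthonormal basis of the space $\mathcal H_m$ of real homogeneous harmonic polynomials of degree $m$. Let $t$ be one coordinate of a uniform point on $S^{d-2}$, and put $n=d-4$.

We use the following standard facts; see [17] for those on harmonics.

- The space $\mathcal H_m$ is irreducible under $O(d)$, and $N\ge\binom{m+d-2}m$.
- The density of $t$ is at most $\frac{\sqrt d}2(1-t^2)^{n/2}$, and $\mathbb Ee^{st}\le e^{s^2/(2(d-1))}$.
- For unit vectors $a,a'$, the addition theorem and Laplace's formula state that

$$\frac1N\sum_jY_j(a)Y_j(a')=P_m(a\cdot a'),\qquad P_m(r)=\mathbb E\big(r+it\sqrt{1-r^2}\big)^m.\tag{3}$$

Define

$$\mathcal K(\alpha,\beta)=\mathbb E(\alpha^2+\beta^2+2t\alpha\beta)^m.$$

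Odd moments of $t$ vanish, so $\mathcal K$ is a polynomial in $\alpha^2,\beta^2$ with nonnegative coefficients. The next lemma uses the classical random-sign method of Salem and Zygmund [18].

**Lemma A.2 (A flat harmonic).** *Let $\Lambda=48\,d\ln(17m)$. There is $Y\in\mathcal H_m$ with $\|Y\|_{L^2(\pi)}=1$ such that*

$$|Y(a+iy)|^2\le\Lambda\,\mathcal K(\|a\|,\|y\|)\qquad\text{for all }a,y\in\mathbb R^d.$$

*Proof.* By homogeneity, (3) gives the polynomial identity

$$\frac1N\sum_jY_j(z)Y_j(z')=\sum_l\binom m{2l}\,\mathbb Et^{2l}\,(z\cdot z')^{m-2l}\big((z\cdot z')^2-(z\cdot z)(z'\cdot z')\big)^l.$$

It therefore holds for complex arguments. Take $z=a+iy$ and $z'=\bar z$. Then $z\cdot z'=\|a\|^2+\|y\|^2$, and the last bracket equals $4(\|a\|^2\|y\|^2-(a\cdot y)^2)$. Hence

$$\frac1N\sum_j|Y_j(z)|^2\le\mathcal K(\|a\|,\|y\|)=:\nu(z)^{2m}.$$

The quantity $\mathcal K(\alpha,\beta)^{1/(2m)}$ is the $L^{2m}$ norm of $\alpha v_0+\beta v$, where $v_0\in S^{d-2}$ is fixed and $v$ is uniform on $S^{d-2}$. It is nondecreasing in $|\alpha|$ and $|\beta|$. So $\nu$ is a norm on $\mathbb R^{2d}$, and $\|z\|\le\nu(z)\le\sqrt2\|z\|$.

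Let $Y=N^{-1/2}\sum_j\pm Y_j$ with independent uniform signs, so that $\|Y\|_{L^2(\pi)}=1$. If $\nu(z)\le1$, Hoeffding's inequality for the real and imaginary parts gives $\Pr(|Y(z)|>r)\le4e^{-r^2/4}$.

The unit ball of $\nu$ has a $\frac1{8m}$-net of size at most $(17m)^{2d}$. With $r^2=12d\ln(17m)$, a union bound gives signs for which $|Y|\le r$ on the net.

Let $Z$ be the maximum of $|Y|$ on this ball. Within Euclidean distance $1/(\sqrt2m)$ of the ball, homogeneity gives $|Y|\le(1+1/m)^mZ\le eZ$. Cauchy's estimate then gives $\|\nabla Y\|\le4mZ$ on the ball. Thus $Z\le r+Z/2$, so $Z^2\le\Lambda$. Homogeneity completes the proof. ∎

Call a number $S$ **feasible** if there is $\lambda\ge0$ such that

$$\mathcal K(\alpha,\rho)\le S\,e^{\lambda(\alpha^2-1-\rho^2)}\qquad\text{for all }\alpha\ge0.\tag{4}$$

A number that is feasible for $\rho$ is feasible for every smaller radius. Also define

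$$\chi_m=\sup\ \sum_A\pi(A)\,\mathbb E\big[P_m(a\cdot a')\mid a,a'\in A\big].$$

Here $a,a'$ are independent with law $\pi$, and the supremum is over measurable partitions of the sphere into at most $2^B$ cells $A$.

**Lemma A.3 (Reduction to testing).** *For every feasible $S$,*

$$\mathcal E(d,B,T)\ge\frac1{256\Lambda^2S}\min\Big\{1,\frac1{T\chi_m}\Big\}.$$

*Proof.* *The problems.* With $\lambda$ as in (4), define the entire function

$$\Psi(z)=\frac{Y(z)\,e^{-\lambda(z\cdot z-1)/2}}{4\sqrt{\Lambda S}}.$$

By Lemma A.2 and (4), $|\Psi|\le1/4$ on the whole tube $\{\|\mathrm{Im}\,z\|\le\rho\}$.

A sample is a triple $(a,O,s)\in S^{d-1}\times O(d)\times\{\pm1\}$. For $|\theta|\le1$, give it the density $1+\theta sY(Oa)/\sqrt\Lambda$ with respect to the uniform product measure. This is nonnegative because $\mathcal K(1,0)=1$. The first stage outputs $a$, the label is $(O,s)$, and

$$\varphi_2(z,x)=-\cos x-s\,\Psi(Oz)\sin x.$$

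The objective is

$$f_\theta(x)=-\cos x-\omega\sin x,\qquad \omega=\mathbb E[s\Psi(Oa)]=\frac\theta{4\Lambda\sqrt S}.$$

Since $|\omega|\le1/4$, we have $f_\theta''\ge\cos1-1/4>1/4$ on $[-1,1]$, and $f_\theta'$ vanishes at $\arctan\omega$. The bounds $L,M,\Delta\le2$ are immediate. So these problems belong to $\mathcal P$.

*Information per step.* Given the seed and the past, the encoder partitions the sphere into at most $2^B$ cells. Machine 2 observes the cell $A$ and the label. Relative to $\theta=0$, this observation has likelihood ratio

$$1+\theta s\Lambda^{-1/2}\,\mathbb E_\pi[Y(Oa)\mid a\in A].$$

By irreducibility, the second-moment operator of the random element $Y\circ O\in\mathcal H_m$ is $1/N$ times the identity. Thus $\mathbb E_O[Y(Oa)Y(Oa')]=P_m(a\cdot a')$. The $\chi^2$-divergence of one observation is therefore at most $\theta^2\chi_m/\Lambda\le\theta^2\chi_m$.

Let $\mathbb P_\theta$ be the law of everything Machine 2 sees. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le T\theta^2\chi_m$. Choose $\theta^2=\min\{1,1/(8T\chi_m)\}$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{-\theta})\le1/2$.

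*Error.* For every $x\in\mathbb R$,

$$f_\theta'(x)^2+f_{-\theta}'(x)^2=2\sin^2x+2\omega^2\cos^2x\ge2\omega^2.$$

The two risks sum to at least $2\omega^2(1-\mathrm{TV})\ge\omega^2$. One of them is at least $\omega^2/2=\theta^2/(32\Lambda^2S)$. ∎

### A.4 Proof of Theorem 4.8

*Upper bound.* Let $B_0\le b^\star d+O(\log d)$ be the message length of $Q_{1,\rho}$. If $B\ge B_0$, Corollary 4.7(b) on $[-1,1]$ with $\tau=1$, together with smoothness, gives $\mathcal E=O(1/T)$.

If $B<B_0$, let the seed guess the last $B_0-B+1$ bits of the message uniformly at random. Machine 1 sends the first $B-1$ bits and a flag stating whether the guess is right. The guess succeeds with probability $p=2^{-(B_0-B+1)}$, whatever the message is.

Machine 2 uses $\hat g/p$ on success and $0$ otherwise. This estimator is unbiased, with second moment at most $25M^2/p$. By (2), $T\mathcal E=O(2^{B_0-B})$.

*A constant lower bound.* In the proof of Lemma A.3, take instead $\Psi\equiv1/4$, and let $s$ be independent of $(a,O)$ with mean $\pm1/2$. For $T=1$, the total variation distance is $1/2$ and $\omega=\pm1/8$. Thus $\mathcal E(d,B,1)\ge1/128$.

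It remains to prove $\sup_TT\mathcal E\ge2^{b^\star d-B-O(\log d)}$ for large $d$.

*Choice of degree.* Define $\kappa>0$ and $D$ by

$$\kappa(1+\kappa)=\frac1{2\rho^2},\qquad D=\kappa^2+(1+\kappa)^2=1+\rho^{-2}=4^{b^\star}.$$

Take $m=\lfloor n\kappa\rfloor\ge1$. Replacing $\kappa$ by $m/n$ increases $\rho$, which only makes feasibility harder. It decreases $D^{n/2}$ by a factor of at most $e$, since $\frac{d}{d\kappa}\frac12\ln D=(1+2\kappa)/D\le1$. We may therefore assume that $m=n\kappa$.

*A feasible $S$.* Put

$$\alpha_0=\sqrt{1+\rho^2},\qquad t_0=\frac\kappa{\sqrt D},\qquad X_0=1+\frac1\kappa,\qquad \beta=\frac n{2(1-t_0^2)}.$$

From $2\alpha_0\rho=\sqrt D/(\kappa(1+\kappa))$ and $1-t_0^2=(1+\kappa)^2/D$, we obtain

$$X_0=\alpha_0^2+\rho^2+2t_0\alpha_0\rho,\qquad \frac{m\alpha_0\rho}{X_0}=\beta t_0.$$

Let $X=\alpha^2+\rho^2+2t\alpha\rho$. Applying $\ln r\le r-1$ twice gives

$$\begin{aligned}
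m\ln\frac X{X_0}+\frac n2\ln\frac{1-t^2}{1-t_0^2}
&\le\frac m{X_0}(\alpha^2-\alpha_0^2)+\frac{2\beta t_0}{\alpha_0}(t\alpha-t_0\alpha_0)-\beta(t^2-t_0^2)\\
&=\Big(\frac m{X_0}+\frac{\beta t_0^2}{\alpha_0^2}\Big)(\alpha^2-\alpha_0^2)-\beta\Big(t-\frac{t_0\alpha}{\alpha_0}\Big)^2.
\end{aligned}$$

Drop the last term, exponentiate, and integrate over $t\in(-1,1)$ using the density bound. This shows that

$$S=\sqrt d\,X_0^m(1-t_0^2)^{n/2}=\sqrt d\,\frac{(m+n)^{m+n}}{m^mn^n}\,D^{-n/2}$$

is feasible. The standard entropy bound gives $\frac{(m+n)^{m+n}}{m^mn^n}\le(m+n+1)\binom{m+n}m$. Since $\binom{m+n}m\le N$,

$$S\le\sqrt d\,(m+n+1)\,N\,D^{-n/2}.$$

*Conclusion.* By (3) and Bessel's inequality, a cell $A$ contributes

$$\frac1{N\pi(A)}\sum_j\langle Y_j,\mathbf 1_A\rangle^2\le\frac1N$$

to $\chi_m$. Hence $\chi_m\le2^B/N$. For all $T\ge N$, Lemma A.3 now gives

$$T\,\mathcal E\ge\frac{N\,2^{-B}}{256\Lambda^2S}\ge\frac{D^{n/2}\,2^{-B}}{256\Lambda^2\sqrt d\,(m+n+1)}=2^{b^\star d-B-O(\log d)},$$

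because $m=O(d)$. ∎

### A.5 Proofs of Theorem 4.9 and Corollary 4.10

**Lemma A.4.** *Let $B\le bd$, $q=1-4^{-b}$ and $0<\delta<1-q$. Then $\chi_m\le(q+\delta)^m+e^{-\Omega(d)}$ as $d\to\infty$, uniformly in $m$.*

*Proof.* Choose $r>0$ with $q<r^2<q+\delta/3$. Then choose $b'>b$ with $1-r^2<4^{-b'}$. Cells of measure below $2^{-b'd}$ have total measure at most $2^{-(b'-b)d}$. Since $|P_m|\le1$, they contribute $e^{-\Omega(d)}$.

Let $A$ be any other cell, and let $A^*$ be a cap of the same measure with center $v$. We use the spherical rearrangement inequality [19]: for bounded nondecreasing $J$, the integral $\int_A\int_{A'}J(a\cdot a')\,d\pi\,d\pi$ does not decrease when $A$ and $A'$ are replaced by concentric caps of the same measures. Taking $A'=A$ and $A'=-A$ gives

$$\Pr\big(|a\cdot a'|>r^2+\tfrac\delta3\ \big|\ a,a'\in A\big)\le2\Pr\big(a\cdot a'>r^2+\tfrac\delta3\ \big|\ a,a'\in A^*\big).\tag{5}$$

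For $a,a'$ drawn independently from $A^*$, we have $a\cdot a'\le|a\cdot v|\,|a'\cdot v|+|t'|$. Here $t'$ is the inner product of their normalized projections onto $v^\perp$, and it has the law of $t$. The standard bound on the measure of a cap gives

$$\Pr(|a\cdot v|>r\mid a\in A^*)\le2^{b'd}(1-r^2)^{(d-1)/2}=e^{-\Omega(d)}.$$

Also $\Pr(|t|>\delta/3)\le e^{-\Omega(d)}$. So the right side of (5) is at most $e^{-\Omega(d)}$.

Finally, (3) gives $|P_m(a\cdot a')|\le\mathbb E_t\min\{1,|a\cdot a'|+|t|\}^m$. The average of this over $a,a'\in A$ is at most $(r^2+2\delta/3)^m+e^{-\Omega(d)}$. Summing over cells with weights $\pi(A)$ proves the lemma. ∎

**Proof of Theorem 4.9.** Now put $X_0=1+2\rho^2$. The inequality $X^m\le X_0^me^{m(X-X_0)/X_0}$ and the bound on $\mathbb Ee^{st}$ give

$$\mathcal K(\alpha,\rho)\le X_0^m\exp\Big(\frac m{X_0}(\alpha^2-1-\rho^2)+\frac{2m^2\rho^2\alpha^2}{(d-1)X_0^2}\Big).$$

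Write $\alpha^2=(\alpha^2-1-\rho^2)+(1+\rho^2)$ in the last term, and use $4\rho^2(1+\rho^2)\le X_0^2$. It follows that $S=X_0^me^{m^2/(2(d-1))}$ is feasible.

Let $q=1-4^{-b}$. Choose $\delta\in(0,1-q)$ with $\ln X_0+\delta\le\gamma\ln\frac1{q+\delta}$, which is possible because $\gamma>\gamma(b)$. Take

$$m=\Big\lceil\ln(2T)\Big/\ln\frac1{q+\delta}\Big\rceil.$$

For small $c$, $d\ge1/c$ and $T\le e^{cd}$, we have $m\le\delta d$, and Lemma A.4 gives $T\chi_m\le1$. Then

$$S\le(X_0e^\delta)^m\le X_0e^\delta(2T)^\gamma,\qquad \Lambda=O(d\ln d).$$

Lemma A.3 yields (1), after decreasing $c$ if necessary.

For the last claim, let $\psi(u)=-\ln(1-u)$. We have $\ln(1+2\rho^2)<2\ln(1+\rho^2)=2\psi(4^{-b^\star})$. Since $\psi(u)/u$ is increasing, $b\le b^\star$ implies

$$\gamma(b)<\frac{2\,\psi(4^{-b^\star})}{\psi(4^{-b})}\le2\cdot4^{\,b-b^\star}.$$

∎

**Proof of Corollary 4.10.** Rescaling to $R=1$ preserves the growth condition on $(A_j)$. Choose $\rho$ so small that $\gamma(b)<\gamma$.

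The function $\Psi$ of Lemma A.3 is bounded by $1/4$ on the whole tube of radius $\rho$. By Cauchy's estimate, its $j$-th directional derivatives on $\mathbb R^d$ are at most $j!\,\rho^{-j}$. The constant

$$c_0=\min\Big\{1,\ \inf_{j\ge1}A_j\rho^j/j!\Big\}$$

is positive and independent of $d$ and $T$. Replacing $\Psi$ by $c_0\Psi$ places the hard problems in the new class. This multiplies $\omega$ by $c_0$ and leaves the data distributions unchanged. Hence (1) holds with an extra factor $c_0^2$. ∎
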